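\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Carlier's Inequality beyond Type (NI)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burachik and Mart\'{\i}nez-Legaz carried Carlier's inequality over to reflexive Banach spaces. We prove a version for arbitrary real Banach spaces and for maximally monotone operators that need not be of type (NI). A single number, measuring the failure of type (NI), determines the admissible step sizes and the best constant. In terms of this number we also find the optimal coefficient in the strong Fitzpatrick inequality.
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, viewed as a subspace of $X^{**}$. All norms are written $\|\cdot\|$ and all duality products $\langle\cdot,\cdot\rangle$. Given a maximally monotone operator $T:X\rightrightarrows X^*$ with graph $G(T)$, put
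\[
H_T(\xi,u):=\sup_{(y,y^*)\in G(T)}\langle \xi-y,y^*-u\rangle,\qquad (\xi,u)\in X^{**}\times X^*.
\]
On $X\times X^*$, the \emph{Fitzpatrick function} $F_T:=H_T+\langle\cdot,\cdot\rangle$ is convex and lower semicontinuous, while $H_T$ is nonnegative and vanishes exactly on $G(T)$ \cite{F88}. When $X$ is a Hilbert space, Carlier \cite{Carlier} (see also \cite{BSW}) made this quantitative: for $\lambda>0$,
\begin{equation}
F_T(x,v)-\langle x,v\rangle\geq\frac1\lambda\|x-(I+\lambda T)^{-1}(x+\lambda v)\|^2. \label{carlier}
\end{equation}
Burachik and Mart\'{\i}nez-Legaz \cite[Theorem 1]{BML} showed that, if $X$ is reflexive and $B$ is maximally monotone, strongly monotone with constant $c$ and has a finite-valued Fitzpatrick function, then
\begin{equation}
F_T(x,v)-\langle x,v\rangle\geq\frac c\lambda\sup_{x'\in Bx}\|x-(B+\lambda T)^{-1}(x'+\lambda v)\|^2. \label{bml}
\end{equation}
In Hilbert spaces they deduced that $H_T$ is at least one half of the squared distance to $G(T)$. The \emph{strong Fitzpatrick inequality} of Voisei and Z\u{a}linescu \cite{VZ09} gives one quarter.

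Combettes and Mayrand \cite{CM} relaxed the assumptions on $B$ and obtained the coefficient $\frac12$ in all reflexive spaces. Yang \cite{Yang} then obtained it in every Banach space for operators of \emph{type (NI)} \cite{S96}, that is, those with $H_T\geq0$ on the whole of $X^{**}\times X^*$. Subdifferentials are of this type, as are all maximally monotone operators on reflexive spaces, but even bounded linear monotone operators need not be \cite{G72,BS}. Outside type (NI), the estimates known to us either contain an additive error \cite[Corollary 3.1]{Yang} or involve the convex hull of the graph \cite{V17}.

Our purpose is to dispense with both reflexivity and type (NI). Write $d(\xi)$ for the distance from $\xi\in X^{**}$ to $X$, and define the \emph{defect} of $T$ by
\[
\nu(T):=\sup\left\{\frac{-H_T(\xi,u)}{d(\xi)^2}:\ \xi\in X^{**}\setminus X,\ u\in X^*\right\}\in[-\infty,+\infty].
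\]
We also set $\nu_+(T):=\max\{\nu(T),0\}$. Type (NI) means $\nu(T)\leq0$, and in a reflexive space $\nu(T)=-\infty$. Translating $G(T)$ in $X\times X^*$ does not change the defect, and $\nu(\lambda T)=\lambda\nu(T)$. We will see that the defect is finite, for instance, for the sum of any subdifferential and any Lipschitz monotone map $X\to X^*$.

For $0<\theta\leq1$, let
\[
J^\theta(z):=\left\{z^*\in X^*:\ \langle z,z^*\rangle\geq\theta\max\{\|z\|,\|z^*\|\}^2\right\},
\]
so that $J^1$ is the normalized duality mapping. Consider the inclusion
\begin{equation}
\lambda v\in J^\theta(w-x)+\lambda Tw. \label{incl}
\end{equation}
For $\theta=1$ this is the metric resolvent inclusion of \cite{CM,Yang}, whose solution in a Hilbert space is the resolvent in (\ref{carlier}). Our main result says that, for $\frac12\leq\theta<1$, inclusion (\ref{incl}) is solvable for all $(x,v)$ if $\lambda\nu(T)<1-\theta$, and only if $\lambda\nu(T)\leq1-\theta$. Its solutions satisfy
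\[
F_T(x,v)-\langle x,v\rangle\geq\frac\theta\lambda\|x-w\|^2.
\]
On every separable space we replace $J^\theta$, with no loss in the threshold or in the constant, by a maximally monotone operator independent of $T$ and $\lambda$. The resolvent is then single valued and continuous.

We will use Fenchel's duality theorem in the following form \cite{R66}: if $f,g$ are proper convex functions on a Banach space $Z$ and $g$ is finite and continuous, then
\begin{equation}
\inf_Z(f+g)=\max_{\zeta\in Z^*}\{-f^*(-\zeta)-g^*(\zeta)\}. \label{fenchel}
\end{equation}
Here $Z$ will be $X\times X^*$, on which $(\xi,u)\in X^{**}\times X^*$ acts by $(y,y^*)\mapsto\langle\xi,y^*\rangle+\langle y,u\rangle$.

Section \ref{general} contains an extension of (\ref{bml}) to arbitrary Banach spaces and the solvability criterion for (\ref{incl}). The auxiliary operator for separable spaces is built in Section \ref{separable}. Section \ref{strong} deals with the strong Fitzpatrick inequality and with the optimality of the constants.

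\section{The case of an arbitrary Banach space\label{general}}

We first identify a substitute for reflexivity in (\ref{bml}). The duality argument is that of \cite{SZ04,M08}, carried out in the bidual as in \cite{Yao}. Let $T,B:X\rightrightarrows X^*$ be maximally monotone, with $F_B$ finite-valued, and let $\lambda>0$. Suppose that
\begin{equation}
\nu(B)<+\infty,\qquad \nu(T)<+\infty,\qquad \nu(B)+\lambda\nu(T)<0. \label{balance}
\end{equation}
Fix $z^*\in X^*$ and put $S:=\lambda T-z^*$. The function $g:=F_B$ is continuous, being finite, convex and lower semicontinuous. With $f(y,y^*):=F_S(y,-y^*)$ we have $f+g\geq0$, so (\ref{fenchel}) provides $(\xi,u)$ such that $f^*(-\xi,-u)+g^*(\xi,u)\leq0$. Restricting the suprema that define these conjugates to the graphs gives
\[
f^*(-\xi,-u)\geq H_S(\xi,-u)-\langle\xi,u\rangle,\qquad g^*(\xi,u)\geq H_B(\xi,u)+\langle\xi,u\rangle.
\]
Hence $H_S(\xi,-u)+H_B(\xi,u)\leq0$. If $\xi\notin X$, this sum would be at least $-(\lambda\nu(T)+\nu(B))d(\xi)^2>0$. So $\xi\in X$, and then both terms are nonnegative and must vanish. Thus $u\in B\xi$ and $-u\in S\xi$, that is, $z^*\in(B+\lambda T)\xi$.

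Call $B$ \emph{strongly monotone at $x$} with constant $c>0$ if $Bx\neq\emptyset$ and $\langle x-y,x'-y'\rangle\geq c\|x-y\|^2$ whenever $x'\in Bx$ and $(y,y')\in G(B)$. Assume this, and let $x'\in Bx$, $v\in X^*$ and $w\in(B+\lambda T)^{-1}(x'+\lambda v)$. Some $w'\in Bw$ satisfies $v+(x'-w')/\lambda\in Tw$. Testing $H_T$ at this point of the graph, as in \cite{Carlier,BML}, we get
\[
H_T(x,v)\geq\frac1\lambda\langle x-w,x'-w'\rangle\geq\frac c\lambda\|x-w\|^2.
\]
This establishes our first result.

\begin{theorem}
\label{abstract}Let $X$ be a real Banach space, $\lambda>0$, and let $T,B:X\rightrightarrows X^*$ be maximally monotone operators satisfying (\ref{balance}), with $F_B$ finite-valued. Then $B+\lambda T$ is surjective. If $B$ is strongly monotone at $x$ with constant $c$, then
\[
F_T(x,v)-\langle x,v\rangle\geq\frac c\lambda\|x-w\|^2
\]
for all $v\in X^*$, $x'\in Bx$ and $w\in(B+\lambda T)^{-1}(x'+\lambda v)$.
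\end{theorem}

In a reflexive space (\ref{balance}) always holds, so Theorem \ref{abstract} contains (\ref{bml}). In other spaces it allows a negative defect of $B$ to compensate for a positive defect of $T$. The strict inequality is needed: $J^1$ and the zero operator are of type (NI), but by James' theorem $J^1$ is surjective only in reflexive spaces.

Asking for strong monotonicity only at $x$ is unavoidable in general. Suppose that $B$ is everywhere defined and strongly monotone on $c_0$. Being locally bounded, it is bounded by some $K$ on a ball of radius $\rho$ about $0$. Select $y'\in By$ at each vertex $y$ of the cube $\{-\rho,\rho\}^n\subset c_0$. Applying strong monotonicity along the edges shows that the mean of $\langle y,y'\rangle$ is at least $cn\rho^2$. It is also at most $K\rho$, which is impossible for large $n$.

We now turn to (\ref{incl}). On $Z=X\times X^*$ put
\[
q(x,v):=\langle x,v\rangle,\qquad [(x,v),(y,u)]:=\langle x,u\rangle+\langle y,v\rangle,
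\]
so that $q(z-z')=q(z)-[z,z']+q(z')$. Reaching the graph through repeated use of Fenchel duality is a known technique for operators of type (NI) \cite{MS08,VZ09,S16}. When the defect is positive, a single step no longer lands arbitrarily near the graph. We therefore take short steps and keep track of a weighted sum of their squares.

\begin{proposition}
\label{descent}Let $T$ be maximally monotone with $\nu(T)<+\infty$. Let $|\cdot|$ be an equivalent norm on $Z$ whose dual norm satisfies
\begin{equation}
\|\xi\|\|u\|+\nu_+(T)\|\xi\|^2\leq\frac14|(\xi,u)|_*^2\qquad\forall(\xi,u)\in X^{**}\times X^*. \label{dualnorm}
\end{equation}
Then, for every $p\in Z$ and $\tau\in(0,1)$, there is $\bar m\in G(T)$ such that
\[
q(\bar m-p)\leq-\tau|\bar m-p|^2.
\]
\end{proposition}

\begin{proof}
Fix $\sigma\in(\tau,1)$, and $K>0$ such that $\pm[z,z']\leq K|z||z'|$ on $Z\times Z$. In particular, $\pm q(z)\leq K|z|^2$. Choose $\varepsilon\in(0,1)$ with $\sigma-K\varepsilon\geq\tau$, and put $\beta:=1-\varepsilon$. Below, $\pi$ and $\pi_n$ denote finitely supported probability measures on $G(T)$.

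\emph{Step 1.} We claim that for every $p\in Z$ there are $\pi$ and $z$ with
\begin{equation}
z=\int(m-p)\,d\pi(m),\qquad \int q(m-p)\,d\pi(m)\leq-\sigma|z|^2. \label{step}
\end{equation}
If $p\in G(T)$, take the point mass at $p$. Otherwise, translate the graph so that $p=0$, and define the convex function
\[
h(z):=\inf\left\{\int q\,d\pi:\ \int m\,d\pi(m)=z\right\}.
\]
By maximality, some $m_0\in G(T)$ has $q(m_0)<0$. By monotonicity, $h(z)\geq[z,m_0]-q(m_0)$. Thus $h$ is proper, and there is $\rho>0$ such that $h(z)\geq\rho$ whenever $|z|\leq\rho$. Moreover, since $d(\xi)\leq\|\xi\|$,
\[
h^*(\xi,u)=H_T(\xi,u)+\langle\xi,u\rangle\geq-\nu_+(T)\|\xi\|^2-\|\xi\|\|u\|\geq-\frac14|(\xi,u)|_*^2.
\]
The conjugate of $|\cdot|^2$ is $\frac14|\cdot|_*^2$, so (\ref{fenchel}) gives $\inf(h+|\cdot|^2)\leq0$. Pick $z$ with $h(z)+|z|^2<\min\{\rho,(1-\sigma)\rho^2\}$. Then $|z|>\rho$, hence $h(z)<-\sigma|z|^2$, and the claim follows.

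\emph{Step 2.} By translation, assume that the point $p$ of the statement is $0$. Starting from $p_0:=0$, let $\pi_n,z_n$ satisfy (\ref{step}) at $p_n$, and set $p_{n+1}:=p_n+\varepsilon z_n$. For $m\in G(T)$, integrating $q((m'-p_n)-(m-p_n))\geq0$ with respect to $d\pi_n(m')$ gives
\[
[z_n,m-p_n]\leq q(m-p_n)-\sigma|z_n|^2.
\]
Consequently,
\begin{align*}
q(m-p_{n+1})&=q(m-p_n)-\varepsilon[z_n,m-p_n]+\varepsilon^2q(z_n)\\
&\geq\beta q(m-p_n)+\varepsilon\tau|z_n|^2.
\end{align*}
With $E_n:=\varepsilon\sum_{k<n}\beta^{-k}|z_k|^2$, induction yields
\begin{equation}
\beta^{-n}q(m-p_n)\geq q(m)+\tau E_n\qquad\forall m\in G(T). \label{energy}
\end{equation}

\emph{Step 3.} We show that $(E_n)$ is bounded. Put $D_n:=E_n+\beta^{-n}|z_n|^2$. The barycenter of $\pi_n$ is $b_n:=\varepsilon\sum_{k<n}z_k+z_n$. As $\varepsilon\sum_{k<n}\beta^k+\beta^n=1$, the Cauchy--Schwarz inequality gives $|b_n|^2\leq D_n$. Integrating (\ref{energy}) with respect to $\pi_n$ and using (\ref{step}), we find $\int q\,d\pi_n\leq-\tau D_n$. On the other hand, for a fixed $m_1\in G(T)$, monotonicity gives
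\[
\int q\,d\pi_n\geq[b_n,m_1]-q(m_1)\geq-K|m_1|\sqrt{D_n}-q(m_1).
\]
So $(D_n)$ is bounded, and $E_n$ increases to a finite limit $E$.

\emph{Step 4.} By the Cauchy--Schwarz inequality again,
\[
\Big(\varepsilon\sum_{k\geq n}|z_k|\Big)^2\leq\beta^n(E-E_n).
\]
Thus $p_n$ converges to some $\bar m\in Z$, and $|\bar m-p_n|^2\leq\beta^n(E-E_n)$. In particular, $|\bar m|^2\leq E$. For $m\in G(T)$, (\ref{energy}) gives $q(m-p_n)\geq\beta^nq(m)$, whence $q(m-\bar m)\geq0$. By maximality, $\bar m\in G(T)$. We may therefore take $m=\bar m$ in (\ref{energy}), obtaining $q(\bar m)+\tau E_n\leq K(E-E_n)$. In the limit, $q(\bar m)\leq-\tau E\leq-\tau|\bar m|^2$.
\end{proof}

Let $0<\theta<1$ and $\lambda\nu(T)<1-\theta$, so that $\theta_0:=1-\lambda\nu_+(T)>\theta$. The norm $|(y,y^*)|:=\sqrt{\theta_0}\max\{\|y\|,\|y^*\|\}$ has dual norm $(\|\xi\|+\|u\|)/\sqrt{\theta_0}$. It satisfies (\ref{dualnorm}) for the operator $\lambda T$, because
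\[
ab+(1-\theta_0)a^2=a(a+b)-\theta_0a^2\leq\frac{(a+b)^2}{4\theta_0}.
\]
Proposition \ref{descent}, with $p=(x,\lambda v)$ and $\tau=\theta/\theta_0$, provides $(w,w^*)\in G(T)$ such that
\begin{equation}
\langle x-w,w^*-v\rangle\geq\frac\theta\lambda\max\{\|x-w\|,\lambda\|v-w^*\|\}^2. \label{cone}
\end{equation}
The existence of $w^*\in Tw$ with this property is exactly what (\ref{incl}) says, and the left hand side of (\ref{cone}) is at most $H_T(x,v)$.

Conversely, let $\frac12\leq\theta<1$ and suppose that (\ref{incl}) is solvable for all $(x,v)$. Replacing $T$ by $\lambda T$, assume that $\lambda=1$. Take $(\xi,u)\in X^{**}\times X^*$, $x\in X$ and $e^*\in X^*$ with $\|e^*\|\leq1$, and put
\[
a:=\|\xi-x\|,\qquad s:=(2\theta-1)a\geq0,\qquad v:=u+se^*.
\]
There are $z\in X$ and $z^*\in J^\theta(z)$ with $(x+z,v-z^*)\in G(T)$. Writing $r:=\max\{\|z\|,\|z^*\|\}$, we have
\begin{align*}
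-H_T(\xi,u)&\leq\langle\xi-x-z,z^*-se^*\rangle\\
&\leq(a+s)r-\theta r^2-s\langle\xi-x,e^*\rangle\leq\theta a^2-s\langle\xi-x,e^*\rangle.
\end{align*}
The infimum of the last expression over $e^*$ is $(1-\theta)a^2$. Taking next the infimum over $x$, we obtain $\nu(T)\leq1-\theta$. Together, the two arguments give our main theorem.

\begin{theorem}
\label{main}Let $X$ be a real Banach space, $T:X\rightrightarrows X^*$ be maximally monotone, $\lambda>0$ and $0<\theta<1$.
\begin{enumerate}
\item[(i)] If $\lambda\nu(T)<1-\theta$, then (\ref{incl}) has a solution for every $(x,v)\in X\times X^*$, and every solution $w$ satisfies
\[
F_T(x,v)-\langle x,v\rangle\geq\frac\theta\lambda\|x-w\|^2.
\]
\item[(ii)] If $\theta\geq\frac12$ and (\ref{incl}) has a solution for every $(x,v)\in X\times X^*$, then $\lambda\nu(T)\leq1-\theta$.
\end{enumerate}
\end{theorem}

Since $J^\theta(0)=\{0\}$, the lower bound in (i) is positive off $G(T)$. For operators of type (NI), part (i) also follows from the known approximate surjectivity theorems \cite{MS11,S16}. The new case is $\nu(T)>0$, and the next result exhibits a large class of operators with finite defect.

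\begin{proposition}
\label{lip}Let $T$ be maximally monotone with $\nu(T)<+\infty$, and let $L:X\to X^*$ be monotone and Lipschitz with constant $\ell$. Then $T+L$ is maximally monotone and $\nu(T+L)\leq\nu_+(T)+3\ell$.
\end{proposition}

\begin{proof}
Fix $\nu_0>\nu_+(T)$ and take $\lambda>0$ so small that
\[
\theta':=\frac{1-\lambda\nu_0-\lambda\ell}{(1+\lambda\ell)^2}\geq\frac12.
\]
Given $(x,v)$, apply Theorem \ref{main}(i) at $(x,v-Lx)$ with $\theta:=1-\lambda\nu_0$. We get $(w,w^*)\in G(T)$ with $z^*:=\lambda(v-Lx-w^*)\in J^\theta(w-x)$. Let $r:=\max\{\|w-x\|,\|z^*\|\}$ and $\tilde z^*:=\lambda(v-Lw-w^*)$. Since $\|\tilde z^*-z^*\|\leq\lambda\ell r$,
\[
\langle w-x,\tilde z^*\rangle\geq(\theta-\lambda\ell)r^2,\qquad\|\tilde z^*\|\leq(1+\lambda\ell)r.
\]
Thus $\tilde z^*\in J^{\theta'}(w-x)$, and $w$ solves (\ref{incl}) for $T+L$ and $\theta'$. If $(x,v)$ is monotonically related to $G(T+L)$, then $\langle w-x,\tilde z^*\rangle\leq0$. This forces $w=x$ and $\tilde z^*=0$, so $v\in(T+L)x$ and $T+L$ is maximally monotone. Theorem \ref{main}(ii) now gives $\nu(T+L)\leq(1-\theta')/\lambda$, which tends to $\nu_0+3\ell$ as $\lambda\downarrow0$.
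\end{proof}

\section{The case of a separable Banach space\label{separable}}

The operator $J^\theta$ is not monotone, and (\ref{incl}) may have many solutions. We now select from $J^\theta$ a maximally monotone operator to which Theorem \ref{abstract} applies for the same range of $\lambda$. The triangular form behind the construction is the one that underlies Gossez's operator on $\ell^1$ \cite{G72}. We will need Scheff\'e's lemma: if nonnegative elements of $\ell^1$ converge coordinatewise to $a\in\ell^1$ and their sums converge to the sum of $a$, then they converge to $a$ in norm.

\begin{proposition}
\label{kernel}Let $X$ be separable and $\frac12\leq\theta<1$. There is a continuous map $A:X^*\to X$ with $\|Au\|\leq\|u\|$ such that, for $B:=A^{-1}$:
\begin{enumerate}
\item[(a)] $\langle Au-Au',u-u'\rangle\geq\theta(\|u\|-\|u'\|)^2$ for all $u,u'\in X^*$;
\item[(b)] $\langle Au_j-Au,u_j-u\rangle\to0$ implies $\|Au_j-Au\|\to0$;
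\item[(c)] $B$ is maximally monotone, $G(B)\subset G(J^\theta)$, and $F_B$ is finite-valued;
\item[(d)] $\nu(B)\leq-(1-\theta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(e_n)_{n\geq1}$ be dense in the closed unit ball of $X$, and let $\delta:=2(1-\theta)\in(0,1]$. For $u\in X^*$, define
\[
s_0(u):=(1-\delta)\|u\|,\qquad s_n(u):=\max\{s_{n-1}(u),\langle e_n,u\rangle\},
\]
\[
a_n(u):=\frac{s_n(u)-s_{n-1}(u)}{\delta},\qquad Au:=\sum_{n\geq1}a_n(u)e_n.
\]
As $s_n(u)$ increases to $\|u\|$, we have $a_n(u)\geq0$ and $\sum_na_n(u)=\|u\|$. So the series converges and $\|Au\|\leq\|u\|$. Each $a_n$ is continuous, and Scheff\'e's lemma shows that $A$ is continuous.

Given $u,u'$, put $c_n:=a_n(u)-a_n(u')$ and $C:=\sum_nc_n=\|u\|-\|u'\|$. We have $\langle e_n,u\rangle\leq s_n(u)$, with equality when $a_n(u)>0$. Hence $c_n\langle e_n,u\rangle\geq c_ns_n(u)$, and in the same way $-c_n\langle e_n,u'\rangle\geq-c_ns_n(u')$. Summing, we get
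\begin{align*}
\langle Au-Au',u-u'\rangle&\geq\sum_nc_n\big(s_n(u)-s_n(u')\big)\\
&=\sum_nc_n\Big((1-\delta)C+\delta\sum_{k\leq n}c_k\Big)=\theta C^2+(1-\theta)\sum_nc_n^2.
\end{align*}
This proves (a) and, by Scheff\'e's lemma, (b).

Taking $u'=0$ in (a) gives $\langle Au,u\rangle\geq\theta\|u\|^2$. Therefore $u\in J^\theta(Au)$, and
\[
F_B(x,v)\leq\sup_{r\geq0}\{(\|x\|+\|v\|)r-\theta r^2\}<+\infty.
\]
If $(x,u)$ is monotonically related to $G(B)$, then $\langle x-A(u-th),h\rangle\geq0$ for all $h\in X^*$ and $t>0$. Letting $t\downarrow0$ gives $x=Au$. This proves (c).

To prove (d), fix $\xi\in X^{**}\setminus X$ and $u\in X^*$, and write $d:=d(\xi)$. If $Y\subset X$ is a finite dimensional subspace, the restriction of $\xi$ to $Y^\perp\subset X^*$ has norm $\mathrm{dist}(\xi,Y^{\perp\perp})=\mathrm{dist}(\xi,Y)\geq d$. Fix an integer $k\geq1$ and $\eta>0$, and put $t:=\delta d/k$, $u_0:=u$, $N_0:=0$. For $i=1,\dots,k$ in turn, choose $N_i>N_{i-1}$ such that
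\[
\max_{n\leq N_i}\langle e_n,u_{i-1}\rangle\geq\|u_{i-1}\|-\eta.
\]
Then choose $h_i\in X^*$ vanishing on $e_1,\dots,e_{N_i}$, with $\|h_i\|\leq1$ and $\langle\xi,h_i\rangle\geq d-\eta$, and set $u_i:=u_{i-1}+th_i$.

The functionals $u_k$ and $u_{i-1}$ agree on $e_1,\dots,e_{N_i}$, so
\[
s_{N_i}(u_k)\geq\|u_{i-1}\|-\eta\geq\|u_k\|-(k-i+1)t-\eta.
\]
It follows that
\[
\langle Au_k,h_i\rangle\leq\sum_{n>N_i}a_n(u_k)=\frac{\|u_k\|-s_{N_i}(u_k)}{\delta}\leq\frac{(k-i+1)t+\eta}{\delta}.
\]
Testing $H_B$ at $(Au_k,u_k)\in G(B)$, we obtain
\[
H_B(\xi,u)\geq t\sum_{i=1}^k\langle\xi-Au_k,h_i\rangle\geq\delta d(d-\eta)-\frac{\delta d^2}{2}\Big(1+\frac1k\Big)-d\eta.
\]
As $\eta\downarrow0$ and $k\to\infty$, the right hand side tends to $\delta d^2/2=(1-\theta)d^2$.
\end{proof}

For $x\in X$, let $B_x:=B(\cdot-x)$. This operator is maximally monotone, has the same defect as $B$ and has a finite-valued Fitzpatrick function. By (c), its only value at $x$ is $0$, and it is strongly monotone at $x$ with constant $\theta$. If $\lambda\nu(T)<1-\theta$, then (d) shows that Theorem \ref{abstract} applies to $B_x$ and $T$.

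It remains to examine uniqueness and continuity. Let $(x_j,v_j)\to(x,v)$ in norm, and take any $w_j\in(B_{x_j}+\lambda T)^{-1}(\lambda v_j)$ and $w\in(B_x+\lambda T)^{-1}(\lambda v)$. Write $w_j=x_j+Au_j$ with $\lambda v_j-u_j\in\lambda Tw_j$, and similarly $w=x+Au$. The monotonicity of $T$ gives
\[
\langle Au_j-Au,u_j-u\rangle\leq\lambda\langle w_j-w,v_j-v\rangle-\langle x_j-x,u_j-u\rangle\leq\varepsilon_j(1+\|u_j\|)
\]
for some $\varepsilon_j\to0$. By (a), the sequence $(u_j)$ is bounded, so the left hand side tends to $0$. By (b), $w_j\to w$. Constant sequences give uniqueness. Taking Theorem \ref{main}(ii) into account as well, we arrive at the next statement.

\begin{theorem}
\label{sep}Let $X$ be a separable real Banach space, $\frac12\leq\theta<1$, and let $B$ be as in Proposition \ref{kernel}. Let $T:X\rightrightarrows X^*$ be maximally monotone and $\lambda>0$. If $\lambda\nu(T)<1-\theta$, then $(x,v)\mapsto(B_x+\lambda T)^{-1}(\lambda v)$ is a single valued, norm continuous map defined on the whole of $X\times X^*$, and
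\[
F_T(x,v)-\langle x,v\rangle\geq\frac\theta\lambda\left\|x-(B_x+\lambda T)^{-1}(\lambda v)\right\|^2.
\]
If $\lambda\nu(T)>1-\theta$, then this map fails to be everywhere defined, and it also fails for any other operator with graph in $G(J^\theta)$ in place of $B$.
\end{theorem}

\section{The best coefficient in the strong Fitzpatrick inequality\label{strong}}

We return to an arbitrary real Banach space and compare $H_T$ with the distance to $G(T)$. Assume that $\nu:=\nu_+(T)$ is finite, and put
\[
\gamma:=\frac{\sqrt{1+\nu^2}-\nu}{2}.
\]
The largest eigenvalue of the quadratic form $ab+\nu a^2$ is $\frac12(\nu+\sqrt{1+\nu^2})=1/(4\gamma)$. Hence the norm given by $|(y,y^*)|^2:=\gamma(\|y\|^2+\|y^*\|^2)$ satisfies (\ref{dualnorm}). Since $H_T(p)\geq-q(\bar m-p)$ for $\bar m\in G(T)$, letting $\tau\uparrow1$ in Proposition \ref{descent} gives
\begin{equation}
H_T(x,v)\geq\gamma\inf_{(y,y^*)\in G(T)}\left\{\|x-y\|^2+\|v-y^*\|^2\right\}. \label{sum}
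\end{equation}
If $\nu\leq\frac12$, we may also take $\lambda=1$ and let $\theta\uparrow1-\nu$ in (\ref{cone}), which gives
\begin{equation}
H_T(x,v)\geq(1-\nu)\inf_{(y,y^*)\in G(T)}\max\{\|x-y\|,\|v-y^*\|\}^2. \label{max}
\end{equation}

To see that neither coefficient can be increased, we add a rank one term to a multiple of Gossez's skew operator \cite{G72}. For parameters $\nu\geq0$ and $\kappa>0$, define $T:\ell^1\to\ell^\infty$ by
\[
(Ty)_n:=\kappa\,r(y)+\nu\Big(\sum_{k>n}y_k-\sum_{k<n}y_k\Big),\qquad r(y):=\sum_ky_k.
\]
Then
\begin{equation}
\langle y,Ty\rangle=\kappa\,r(y)^2,\qquad\lim_n(Ty)_n=(\kappa-\nu)r(y). \label{example}
\end{equation}
Being bounded, linear and monotone, $T$ is maximally monotone. Let $\mathbf 1:=(1,1,\dots)$.

We first check that $\nu(T)\leq\nu$. Write $\xi\in(\ell^\infty)^*$ as $x+\mu$, where $x\in\ell^1$ and $\mu$ vanishes on $c_0$, and let $\alpha:=\langle\mu,\mathbf 1\rangle$. For any $x'\in\ell^1$, the value of $\xi-x'$ at the indicator of $\{n,n+1,\dots\}$ tends to $\alpha$, so $|\alpha|\leq d(\xi)$. Given $u\in\ell^\infty$, put $u':=u-Tx$. As $\ell^1$ separates the points of $\ell^\infty$, some $y\in\ell^1$ agrees with $\mu$ on the span of $\mathbf 1$ and $u'$. Testing at $(x+y,Tx+Ty)$ and using (\ref{example}), we get
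\[
H_T(\xi,u)\geq\langle\mu-y,Ty-u'\rangle=(\kappa-\nu)\alpha^2-\kappa\alpha^2\geq-\nu\,d(\xi)^2,
\]
as required.

Now take $(x,v)=(0,\mathbf 1)$. By (\ref{example}),
\[
H_T(0,\mathbf 1)=\sup_{r\in\mathbb R}(r-\kappa r^2)=\frac1{4\kappa},
\]
and every $y\in\ell^1$ satisfies
\[
\|y\|\geq|r(y)|,\qquad\|\mathbf 1-Ty\|\geq|1-(\kappa-\nu)r(y)|.
\]
For $\kappa=\sqrt{1+\nu^2}$, the infimum in (\ref{sum}) is therefore at least
\[
\frac1{1+(\kappa-\nu)^2}=\frac1{4\kappa\gamma}.
\]
For $\nu\leq\frac12$ and $\kappa=1-\nu$, the infimum in (\ref{max}) is at least
\[
\frac1{(1+\kappa-\nu)^2}=\frac1{4\kappa(1-\nu)}.
\]
Both coefficients are strictly decreasing in $\nu$. So in each case $\nu_+(T)=\nu$ and equality holds. Passing from $T$ and $v$ to $\lambda T$ and $\lambda v$ restores the parameter $\lambda$ and completes the proof of our last theorem.

\begin{theorem}
\label{sfi}Let $X$ be a real Banach space, let $T:X\rightrightarrows X^*$ be maximally monotone with $\nu:=\nu_+(T)<+\infty$, and let $\lambda>0$. For all $(x,v)\in X\times X^*$,
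\[
F_T(x,v)-\langle x,v\rangle\geq\frac{\sqrt{1+\lambda^2\nu^2}-\lambda\nu}{2}\inf_{(y,y^*)\in G(T)}\left\{\frac{\|x-y\|^2}{\lambda}+\lambda\|v-y^*\|^2\right\},
\]
and, if $\lambda\nu\leq\frac12$,
\[
F_T(x,v)-\langle x,v\rangle\geq\Big(\frac1\lambda-\nu\Big)\inf_{(y,y^*)\in G(T)}\max\{\|x-y\|,\lambda\|v-y^*\|\}^2.
\]
For all admissible $\lambda$ and $\nu$, each inequality is an equality with positive sides at some point, for a suitable bounded linear operator $T:\ell^1\to\ell^\infty$ with $\nu_+(T)=\nu$.
\end{theorem}

\begin{remark}
For $\nu=0$, the first inequality is \cite[Theorem 3.1]{Yang}, which contains the corresponding results of \cite{BML,CM}. For $\lambda=1$, it shows that the coefficient $\frac14$ of \cite{VZ09} is valid for every operator with $\nu(T)\leq\frac34$, and that $\frac34$ cannot be replaced by a larger number.
\end{remark}

\begin{remark}
Two questions are not settled here: the borderline case $\lambda\nu(T)=1-\theta$ of Theorems \ref{main} and \ref{sep}, and the existence of an operator as in Proposition \ref{kernel} on nonseparable spaces. Theorems \ref{abstract}, \ref{main} and \ref{sfi} do not use separability.
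\end{remark}

\end{document}
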